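\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Linear perturbations in Ekeland's principle for multiobjective interval-valued optimization: Existence theorems and H\"older counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}.
Consider a nonconvex problem with $m$ interval-valued objectives on a closed subset of $\R^n$, ordered by center and width. We ask whether the conic perturbation in Ekeland's principle can be made linear, so that every approximate solution lies near an exact local solution of a slightly tilted problem. For locally Lipschitz objectives this is true if and only if $2m>n$. It remains true for locally $\alpha$-H\"older objectives with $(n-1)/(2m-1)<\alpha\le1$, with Ekeland's trade-off between distance and slope and without a constraint qualification. Our main construction limits this improvement. For $n\ge3$ and $0<\alpha<\min\{1/2,(n-1)/(2m-1)\}$, we build bounded $\alpha$-H\"older objectives such that no tilt up to a prescribed size has a locally weak minimal solution within a prescribed distance of a given approximate solution. Hence $(n-1)/(2m-1)$ is the critical exponent when $m\ge n\ge3$, and no number of objectives rescues the linear principle for continuous data when $n\ge3$.

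\section{Introduction}\label{sec1}

An algorithm for a multiobjective problem usually returns an approximate solution. One way to justify such an output is to show that it is close to an exact solution of a slightly different problem. Ekeland's variational principle \cite{Ekeland} (for short, EVP) does this for one objective, and Loridan \cite{Loridan} applied it to several objectives.

When the data are uncertain, objective values can be modelled by intervals and compared through their centers and widths \cite{IT}. Zhang and Huang \cite{ZH} proved an interval version of EVP. Recently, Zhang, Liu and Huang \cite{ZLH} obtained two results about a weak approximate solution $x_0$, with tolerance $\epsilon$, of a multiobjective interval-valued optimization problem (for short, MIOP). For lower semicontinuous objectives, $x_0$ is within $\sqrt\epsilon$ of a point $\overline u$ that becomes an exact weak minimal solution when $[0,\sqrt\epsilon\|u-\overline u\|]$ is added to each objective \cite[Proposition 3.2]{ZLH}. For locally Lipschitz data satisfying a constraint qualification, $x_0$ is within $\delta$ of a point where the KKT condition holds with residual at most $\epsilon/\delta$ \cite[Theorem 4.1]{ZLH}; see \cite{CK,STW} for real-valued objectives. The first result gives a true solution, but its perturbation is nonsmooth. The second amounts to a linear perturbation, but it gives only a KKT point. We study when one can have both.

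For one convex objective, the Br\o ndsted--Rockafellar theorem \cite{BR} provides a linear perturbation with a nearby minimizer. Stegall's principle \cite{Stegall} drops convexity but does not keep the minimizer near $x_0$. The smooth principle of Borwein and Preiss \cite{BP} and the vector principles in \cite{BZ,FQT,KPS} use nonlinear perturbations. Nghi et al. \cite{NKT} study the stability of global weak Pareto sets under linear perturbations. For unconstrained $C^1$ problems, it is elementary that gradients which positively span $\R^n$ give a strict local Pareto point (compare \cite{Smale}), so one expects many criteria to compensate for the lack of convexity. We are not aware of an earlier result that establishes this for nonsmooth data or identifies the regularity it needs.

Our contributions are as follows.
\begin{itemize}
\item[(i)] We prove a linear EVP, with local solutions, on every closed feasible set for locally $\alpha$-H\"older objectives with $(n-1)/(2m-1)<\alpha\le1$ (Theorem \ref{th3.1}). This covers locally Lipschitz objectives whenever $2m>n$.
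\item[(ii)] We show that the condition $2m>n$, the constant and the restriction to local solutions cannot be improved (Examples \ref{ex3.1}--\ref{ex3.3}).
\item[(iii)] For $n\ge3$ and $0<\alpha<\min\{1/2,(n-1)/(2m-1)\}$, we construct unconstrained $\alpha$-H\"older problems for which the principle fails, with any prescribed constants (Theorem \ref{th4.1}). So the exponent in (i) is sharp for $m\ge n\ge3$.
\end{itemize}

Section \ref{sec2} fixes notation and recalls three facts from real analysis. Section \ref{sec3} proves (i) and (ii), and Section \ref{sec4} proves (iii). Section \ref{sec5} records the consequence for games, and Section \ref{sec6} lists the cases left open.

\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\one$ for a vector of ones. Inequalities between vectors are componentwise.

Let $\mathcal I$ denote the set of compact intervals. The interval $Q=[\underline q,\overline q]$ has center $q^c=(\underline q+\overline q)/2$ and width $q^w=(\overline q-\underline q)/2$. As in \cite{IT,ZLH}, $Q\prec_{CW}R$ means that $q^c<r^c$ and $q^w<r^w$. Given $F_k:\R^n\to\mathcal I$ and a nonempty closed set $S\subset\R^n$, we consider the MIOP
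$$\textrm{Min}\; F(u)=(F_1(u),\dots,F_m(u))\quad\textrm{s.t.}\;\;u\in S.$$
Put $M:=2m$ and $f:=(F_1^c,F_1^w,\dots,F_m^c,F_m^w):\R^n\to\R^M$. Every $f$ with nonnegative even components arises in this way. We call $F$ bounded, or (locally) $\alpha$-H\"older, if $f$ is so.

\begin{definition}(\cite{ZLH})
Let $\epsilon>0$. A point $x_0\in S$ is a weak $\epsilon$-minimal solution if no $u\in S$ satisfies $F_k(u)+[0,\epsilon]\prec_{CW}F_k(x_0)$ for every $k$. Equivalently,
\begin{equation}\label{eq2.1}
\max_{i\le M}\,(f_i(u)-f_i(x_0))\ge-\epsilon/2,\quad\forall u\in S.
\end{equation}
\end{definition}

\begin{definition}
A tilt is a linear map $L:\R^n\to\R^M$. Its size is $|L|:=\max_i\|L_i\|$, where $L_i$ are its rows. A point $x\in S$ is
\begin{itemize}
\item[(i)] a locally weak minimal solution of the tilted problem if no $u\in S$ near $x$ satisfies $f(u)+Lu<f(x)+Lx$;
\item[(ii)] a strict local minimal solution of the tilted problem if no $u\in S\setminus\{x\}$ near $x$ satisfies $f(u)+Lu\le f(x)+Lx$.
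\end{itemize}
\end{definition}

\begin{remark}
Clearly (ii) implies (i). On a ball $\|u-x_0\|\le\delta$, the tilted problem is again a MIOP: add to $F_k(u)$ the interval with center $\ip{L_{2k-1}}{u-x_0}$ and width $|L|\delta+\ip{L_{2k}}{u-x_0}$. The constants do not affect any comparison.
\end{remark}

We need Alexandrov's theorem, a consequence of the coarea formula, and Whitney's extension theorem.

\begin{lemma}\label{le2.1}(\cite[Theorem 14.25]{Villani})
Let $\psi:\R^N\to\R$ be convex. For almost every $v$, $\psi$ is differentiable at $v$ and there is a symmetric matrix $A_v$ such that, as $h\to0$,
$$\psi(v+h)=\psi(v)+\ip{\nabla\psi(v)}{h}+\tfrac12\ip{A_vh}{h}+o(\|h\|^2),\qquad
\sup_{w\in\partial\psi(v+h)}\|w-\nabla\psi(v)-A_vh\|=o(\|h\|).$$
\end{lemma}

\begin{lemma}\label{le2.2}
Let $N>M$, and let $g:\R^N\to\R^M$ have a surjective derivative at every point of a measurable set $E$. If $g(E)$ is Lebesgue null, then so is $E$.
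\end{lemma}
\begin{proof}
Split $E$ into countably many measurable sets on which $g$ is Lipschitz \cite[3.1.8]{Federer}. By the coarea formula \cite[3.2.11]{Federer}, the Jacobian of $g$ has integral zero over each of them. This Jacobian is positive on $E$.
\end{proof}

\begin{lemma}\label{le2.3}(\cite[Chapter VI, Section 2.2]{Stein})
Let $C\subset\R^n$ be nonempty and closed, let $0<\alpha\le1$, and let $H:C\to\R^D$ be bounded and $\alpha$-H\"older. Then $H$ has an $\alpha$-H\"older extension to $\R^n$, with values in the convex hull of $H(C)$, which is smooth off $C$ and satisfies $\|\nabla H(x)\|\le\textrm{const}\cdot\textrm{dist}(x,C)^{\alpha-1}$ there.
\end{lemma}

\section{Existence theorems}\label{sec3}

We first give the linear EVP and then test its hypotheses on three examples.

\begin{theorem}\label{th3.1}
Let $2m>n$ and $(n-1)/(2m-1)<\alpha\le1$. Let $F$ be locally $\alpha$-H\"older on the closed set $S$, and let $x_0$ be a weak $\epsilon$-minimal solution. Then, for all $\delta,\eta,\gamma>0$ with $\delta\eta>\epsilon/2$, there are $x\in S$ and a tilt $L$ such that
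\begin{itemize}
\item[(a)] $f(x)<f(x_0)+\gamma\one$, so that $x$ is weak $(\epsilon+2\gamma)$-minimal;
\item[(b)] $\|x-x_0\|<\delta$;
\item[(c)] $|L|<\eta$, and $x$ is a strict local minimal solution of the tilted problem.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Gamma:=\{(u,f(u)):u\in S,\ \|u-x_0\|\le\delta\}$, a compact subset of $\R^{n+M}$. We will obtain $(x,f(x))$ by projecting a generic point onto $\Gamma$.

\emph{Step 1: an open set of points to project.} Fix $\eta'\in(\epsilon/(2\delta),\eta)$ and $\tau>0$ with $\tau(\log M+\eta')<\min\{\gamma,\eta'\delta-\epsilon/2\}$. Let $\overline w=(\overline u,f(\overline u))$ minimize over $\Gamma$ the smooth function
$$\phi(u,y):=\tau\log\sum_{i=1}^M e^{(y_i-f_i(x_0))/\tau}+\eta'\sqrt{\tau^2+\|u-x_0\|^2}.$$
We have $\phi(x_0,f(x_0))=\tau(\log M+\eta')$ and $\phi(u,y)\ge\max_i(y_i-f_i(x_0))+\eta'\|u-x_0\|$. With (\ref{eq2.1}), this shows that $\overline u$ satisfies (a) and (b). The gradient $\overline\nu=\nabla\phi(\overline w)=(p,\lambda)$ satisfies
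\begin{equation}\label{eq3.1}
\|p\|<\eta,\qquad\lambda>0,\qquad\ip{\lambda}{\one}=1.
\end{equation}
By Taylor's formula, there is $C>0$ with $\ip{\overline\nu}{w-\overline w}\ge-C\|w-\overline w\|^2$ on $\Gamma$. Hence $\overline w$ is the unique point of $\Gamma$ nearest to $\overline v:=\overline w-\overline\nu/(4C)$.

Let $\pi(v)$ be the lexicographically least point of $\Gamma$ nearest to $v$. By compactness, $\pi$ is continuous at $\overline v$. So for all $v$ in an open neighbourhood $O$ of $\overline v$, we have $\pi(v)=(x,f(x))$ with $x$ satisfying (a) and (b), and $\pi(v)-v=s(p,\lambda)$ with $s>0$ and $(p,\lambda)$ satisfying (\ref{eq3.1}).

\emph{Step 2: the range of the derivative of $\pi$.} The function
$$\psi(v):=\max_{w\in\Gamma}\left(\ip{v}{w}-\tfrac12\|w\|^2\right)$$
is convex. The maximum is attained at $\pi(v)$, so $\pi(v)\in\partial\psi(v)$. By Lemma \ref{le2.1}, $\pi$ has derivative $A_v$ at almost every $v$. Let $V_v$ be the range of $A_v$. We claim that, for almost every $v$,
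\begin{equation}\label{eq3.2}
\dim V_v\le M-1\quad\textrm{or}\quad V_v\subset\{0\}\times\R^M.
\end{equation}
If (\ref{eq3.2}) fails, some coordinate $u_i$ with $i\le n$ does not vanish on $V_v$. It can be completed to $M$ coordinates of $\R^{n+M}$ that are independent on $V_v$. Thus $\Pi A_v$ is surjective for a coordinate projection $\Pi:\R^{n+M}\to\R^M$ that retains $u_i$.

The section of the compact set $\Pi(\Gamma)$ at a fixed value of $u_i$ is an $\alpha$-H\"older image of a subset of $\R^{n-1}$. Its Hausdorff dimension is at most $(n-1)/\alpha<M-1$. By Fubini's theorem, $\Pi(\Gamma)$ is null. The claim follows by applying Lemma \ref{le2.2} to each of the finitely many maps $\Pi\circ\pi$.

\emph{Step 3: choice of the tilt.} Fix $v\in O$ at which Lemma \ref{le2.1} and (\ref{eq3.2}) hold. Write $V=V_v$, $w=\pi(v)=(x,f(x))$ and $w-v=s\nu$ with $\nu=(p,\lambda)$. Since $w$ is a nearest point,
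\begin{equation}\label{eq3.3}
2s\ip{\nu}{w'-w}\ge-\|w'-w\|^2,\quad\forall w'\in\Gamma.
\end{equation}
Taking $w'=\pi(v\pm th)$ and letting $t\downarrow0$, we get $V\subset\nu^\perp$. Hence $J(a,b):=b+\ip{p}{a}\one$ maps $V$ into $Y:=\lambda^\perp\subset\R^M$. We now find $L$ such that
\begin{equation}\label{eq3.4}
|L|<\eta,\qquad L^\top\lambda=p,\qquad\{(a,b)\in V:b+La=0\}=\{0\}.
\end{equation}
If $V\subset\{0\}\times\R^M$, take $L=\one p^\top$.

Otherwise, let $V^0:=\{b:(0,b)\in V\}\subset Y$, and let $V'$ be a complement of $\{0\}\times V^0$ in $V$. The map $(a,b)\mapsto a$ is injective on $V'$, and $\dim V'\le\dim(Y/V^0)$ by (\ref{eq3.2}). So there is a linear $L':\R^n\to Y$ for which $(a,b)\mapsto L'a$ is injective from $V'$ to $Y/V^0$. The same is then true of $(a,b)\mapsto J(a,b)+tL'a$ for all but finitely many $t$, because some maximal minor is a nonzero polynomial in $t$. This map sends $(0,b)$ to $b$, so it is injective from $V$ to $Y$. Thus $L=\one p^\top+tL'$ satisfies (\ref{eq3.4}) for a suitable small $t$.

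\emph{Step 4: strict minimality.} Suppose that $u_k\to x$ in $S\setminus\{x\}$ and $\xi_k:=f(u_k)-f(x)+L(u_k-x)\le0$. Put $\Delta_k:=(u_k,f(u_k))-w$. Then $\Delta_k\to0$, and $w+\Delta_k\in\Gamma$ for large $k$. By (\ref{eq3.3}) and (\ref{eq3.4}),
$$0\ge\ip{\lambda}{\xi_k}=\ip{\nu}{\Delta_k}\ge-\|\Delta_k\|^2/(2s).$$
Since $\lambda>0$, it follows that $\|\xi_k\|=O(\|\Delta_k\|^2)$. Along a subsequence, $\Delta_k/\|\Delta_k\|$ therefore tends to a unit vector $(a,b)$ with $b+La=0$.

Let $e\in\ker A_v$ and $h_k:=\|\Delta_k\|e$. Testing the maximum that defines $\psi(v+h_k)$ at $w+\Delta_k$, we obtain
$$o(\|\Delta_k\|^2)=\psi(v+h_k)-\psi(v)-\ip{w}{h_k}\ge\ip{h_k}{\Delta_k}-s\ip{\nu}{\Delta_k}-\tfrac12\|\Delta_k\|^2\ge\ip{h_k}{\Delta_k}-\tfrac12\|\Delta_k\|^2.$$
Thus $\ip{e}{(a,b)}\le1/2$ for every $e\in\ker A_v$. This gives $(a,b)\in(\ker A_v)^\perp=V$, contrary to (\ref{eq3.4}).
\end{proof}

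\begin{remark}
With $\delta=\sqrt\epsilon$, any $\eta>\sqrt\epsilon/2$ is allowed. The number $\sqrt\epsilon/2$ is the slope of the center and of the width of the perturbation in \cite[Proposition 3.2]{ZLH}.
\end{remark}

\begin{example}\label{ex3.1}
The condition $2m>n$ is needed even for smooth data. Let $2m\le n$, $S=\R^n$ and $F_k(u)=[0,\epsilon e^{-\|u\|^2/(2\delta^2)}]$ for all $k$. Then $0$ is weak $\epsilon$-minimal, and each $f_i$ is strictly concave on $\{\|u\|<\delta\}$. For any $x$ in this ball and any tilt $L$, there is $d\ne0$ with $\ip{\nabla f_i(x)+L_i}{d}\le0$ for all $i$: take $d$ orthogonal to the first $M-1$ of these vectors and adjust its sign. All tilted criteria decrease strictly along $d$, so $x$ is not locally weak minimal.
\end{example}

\begin{example}\label{ex3.2}
The inequality $\delta\eta>\epsilon/2$ cannot be relaxed. Let $S=\R^n$ and $F_k(u)=[0,(\epsilon/\delta)\|u-\delta e_1\|]$ for all $k$. Then $0$ is weak $\epsilon$-minimal. If $|L|<\epsilon/(2\delta)$, the only locally weak minimal solution of the tilted problem is $\delta e_1$.
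\end{example}

\begin{example}\label{ex3.3}
Local solutions cannot be replaced by global ones. Let $f_1(u)=-\frac\epsilon2\min\{\|u\|^2,1\}$ and $f_i(u)=\max\{1-\|u\|,0\}$ for $i\ge2$, on $S=\R^n$. Then $0$ is weak $\epsilon$-minimal. If $\|x\|\le1/2$ and $|L|\le1/4$, any unit vector $u$ with $\ip{L_1}{u-x}\le0$ satisfies $f(u)+Lu<f(x)+Lx$, however small $\epsilon$ is.
\end{example}

\section{H\"older counterexamples}\label{sec4}

In this section we prove the main result.

\begin{theorem}\label{th4.1}
Let $n\ge3$, $m\ge1$ and $0<\alpha<\min\{1/2,(n-1)/(2m-1)\}$. For all $\epsilon,\delta,\eta>0$, there is a bounded $\alpha$-H\"older $F:\R^n\to\mathcal I^m$, with a weak $\epsilon$-minimal solution $x_0$ on $S=\R^n$, such that no tilt with $|L|\le\eta$ has a locally weak minimal solution $x$ with $\|x-x_0\|<\delta$.
\end{theorem}

Example \ref{ex3.1} covers $2m\le n$, so we assume that $D:=2m-1\ge n$.

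The plan is as follows. The $D$ differences between the criteria will be governed by a map $H:\R^n\to\R^D$ whose value can be adjusted by very small moves orthogonal to $e_1$. These moves cancel the conflict that a tilt creates between the criteria, and a little concavity along $e_1$ then lowers all of them. At points where such moves are unavailable, all criteria will decrease along a path. To supply short paths, we connect the level sets of $H$ by networks at every scale.

The packing of these networks follows the idea of Kolmogorov and Barzdin \cite{KB}. The map $H$ is in the spirit of the dimension-raising open maps of topology \cite{Wilson}. We use no result from either paper.

In this section, distances and neighbourhoods refer to $|\cdot|_\infty$ unless $\|\cdot\|$ is written, and lengths of paths are Euclidean. Let $G$ be the union of the axis-parallel lines through points of $\Z^n$.

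\begin{lemma}\label{le4.1}
There are $\theta\in(0,1)$ and $c\ge1$, depending only on $n$ and $D$, with the following property. For each integer $Q\ge1$, there are a positive integer $P\le cQ^{D/(n-1)}$ and closed sets $N(k)\subset\R^n$, $k\in\Z^D$, each containing a locally finite family of axis-parallel lines called its rails, such that:
\begin{itemize}
\item[(i)] in each coordinate direction, $N(k)$ has a rail within distance $P$ of any given point;
\item[(ii)] if $|k-k'|_\infty\le1$, then any points $q$ and $q'$ on rails of $N(k)$ and $N(k')$ are joined in $N(k)\cup N(k')$ by a path of at most $c$ axis-parallel segments, lying within $cP$ of the smallest axis-parallel box that contains $q$ and $q'$;
\item[(iii)] if $|k-k'|_\infty\le Q$ and $\textrm{dist}(N(k),N(k'))\le3\theta$, then $|k-k'|_\infty\le1$;
\item[(iv)] $\textrm{dist}(N(k),G)\ge2\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
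\emph{Labels.} Choose a prime $P$ with $(2Q+3)^{D/(n-1)}<P\le2(2Q+3)^{D/(n-1)}$. The group $\mathcal A:=\{a\in(\Z/P\Z)^n:\sum_ia_i=0\}$ has order $P^{n-1}$. Since $P>Q+1$, a uniformly random homomorphism $\Z^D\to\mathcal A$ vanishes at a given $k$ with $0<|k|_\infty\le Q+1$ with probability $P^{1-n}$. So some homomorphism $\chi$ vanishes at no such $k$.

For $e\in\{-1,0,1\}^D$, write $\chi(e)=\sum_{i<n}g_i(e)(e_i-e_{i+1})$. Let $\mathcal S$ consist of all partial sums of these expressions, including $0$. Then $|\mathcal S|\le n3^D$.

\emph{Wires.} For a line $\ell=x+\R e_i$ with $x\in\Z^n$, put $a(\ell):=x-(\sum_lx_l)e_i\in\mathcal A$. This does not depend on the lattice point $x\in\ell$. Assign distinct equally spaced numbers $t(i,s)\in(0,1)$ to the pairs $(i,s)\in\{1,\dots,n\}\times\mathcal S$. The wire $(\ell,s)$ is the line $\ell+t(i,s)\one$, and its label is $a(\ell)+s$.

Since $n\ge3$, any two axis-parallel lines have a coordinate that is constant on both. Comparing fractional parts, we see that the wires are disjoint from each other and from $G$.

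\emph{Connectors.} For each pair of wires crossing $(0,1)^n$, choose an axis-parallel polygonal arc in this cube that joins them. We require these arcs, called connectors, to be disjoint and to meet wires only at their endpoints. They can be chosen one at a time, since finitely many segments do not disconnect an open cube of dimension at least three. Repeat them $\Z^n$-periodically.

Only finitely many configurations are needed, one for each value of $|\mathcal S|$. So the connectors have a bounded number of segments. Moreover, there is $\theta\in(0,1)$, depending only on $n$ and $D$, such that wires and connectors are at distance at least $4\theta$ from $G$, and from each other unless they meet.

Let $N(k)$ consist of the wires labelled $\chi(k)$ and of the connectors that join such a wire to one labelled $\chi(k+e)$ with $|e|_\infty\le1$. Its rails are its wires of the form $(\ell,0)$.

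\emph{Verification.} The rails of $N(k)$ run along the cubic grid with nodes $\chi(k)+P\Z^n$, which gives (i). Property (iv) is clear. In (iii), a wire or connector of $N(k)$ must meet one of $N(k')$. Hence $\chi(k')=\chi(k+e)$ for some $|e|_\infty\le1$, and the choice of $\chi$ gives $k'=k+e$.

For (ii), let $\ell$ and $\ell'$ pass through $x\in\Z^n$ in different directions $e_i$ and $e_{i'}$. The wires $(\ell,s)$ and $(\ell',s')$ have the same label exactly when $s-s'=(\sum_lx_l)(e_i-e_{i'})$. Along $\ell$, the sum $\sum_lx_l$ takes every residue in $P$ steps. Thus, whenever $s-s'$ is a multiple of $e_i-e_{i'}$, we can travel a distance at most $P+1$ and cross a connector to change $(i,s)$ into $(i',s')$ without changing the label.

Start at $q$. If $k\ne k'$, turn onto a rail in direction $e_1$. Then turn successively into the directions $e_2,\dots,e_n$, letting $s$ run through the partial sums of $\chi(k-k')$. We arrive on a wire $(\ell,\chi(k-k'))$ labelled $\chi(k)$. A connector joins it to $(\ell,0)$, which is a rail of $N(k')$. From there, or directly from $q$ if $k=k'$, we reach $q'$ by at most $n+2$ straight runs along the grid of rails of $N(k')$. This proves (ii) for a suitable $c$.
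\end{proof}

We now fix the parameters. Put
$$\beta:=\frac{\epsilon}{2\delta^2},\qquad\kappa:=\frac{\beta}{4M\eta^2},\qquad R:=\frac2\kappa,\qquad C_0:=\eta+2\beta\delta+1,\qquad c_1:=4c+n.$$
Apply Lemma \ref{le4.1} with $Q=9B$, where $B\ge2\sqrt D$ is an integer. By the assumption on $\alpha$, for large $B$ there is an integer $b$ with
\begin{equation}\label{eq4.1}
b\ge8cP/\theta,\qquad b>2B^2,\qquad b^\alpha\le B.
\end{equation}
For $j\ge0$, set $r_j:=RB^{-j}$, $\kappa_j:=\kappa2^{-j}$, $\sigma_j:=\sigma_0b^{-j}$ and $\rho_j:=\theta\sigma_j$. Then
$$cP\sigma_{j+1}\le\rho_j/8,\qquad\rho_{j+1}\le\rho_j/8,\qquad\rho_j=o(r_j^2).$$
Since $b>2B^2$, we can choose $\sigma_0>0$ so small that
\begin{equation}\label{eq4.2}
C_0c_1\rho_{j-1}<\kappa_jr_j^2,\quad\forall j\ge1.
\end{equation}

Let $T_j(k)$ be the closed $\rho_j$-neighbourhood of $\sigma_jN(k)$. For a sequence $\kk=(k_j)_{j\ge1}$ in $\Z^D$, put $X_j(\kk):=\bigcap_{l\ge j}T_l(k_l)$. Let $Z:=\{z\in\R^D:\|z\|\le R\}$. We call $\kk$ a \emph{code} of $z\in Z$ if $|z-r_jk_j|_\infty\le2r_j$ for all $j\ge1$.

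\begin{lemma}\label{le4.2}
There is an $\alpha$-H\"older map $H:\R^n\to Z$ such that $H=z$ on $X_1(\kk)$ whenever $\kk$ is a code of $z$. Moreover, the metric
$$d(x,x'):=\inf\{\textrm{length}(\zeta)+\textrm{length}(H\circ\zeta):\zeta\textrm{ is a path from $x$ to $x'$}\}$$
satisfies $d(x,x')\le\textrm{const}\cdot|x-x'|_\infty^\alpha$ for $|x-x'|_\infty\le\sigma_1$.
\end{lemma}

\begin{proof}
Let $\kk$ and $\kk'$ be codes of $z$ and $z'$. Suppose that $x\in X_1(\kk)$, $x'\in X_1(\kk')$ and $|x-x'|_\infty\le\rho_j$. We show by induction that $|z-z'|_\infty\le5r_l$ for $l\le j$. This is clear for $l=0$. If it holds for $l-1$, then $|k_l-k'_l|_\infty\le5B+4\le Q$. Since $\sigma_lN(k_l)$ and $\sigma_lN(k_l')$ are at distance at most $3\rho_l$, Lemma \ref{le4.1}(iii) gives $|k_l-k'_l|_\infty\le1$, and the bound for $l$ follows.

Thus $H(x):=z$ is well defined on the union $\Omega$ of the sets $X_1(\kk)$ over all codes. It is $\alpha$-H\"older there because $r_j\le Rb^{-j\alpha}$. Extend it to the closure of $\Omega$ by continuity, and then to $\R^n$ by Lemma \ref{le2.3}.

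By Lemma \ref{le4.1}(iv), the grid $\sigma_{j+1}G$ is at distance at least $\rho_{j+1}$ from $\Omega$. So $\|\nabla H\|\le\textrm{const}\cdot\sigma_j^{\alpha-1}$ on this grid. Two of its nodes at distance at most $2\sigma_j$ are therefore at $d$-distance at most $\textrm{const}\cdot\sigma_j^\alpha$.

Let $v_j(x)$ be a point of $\sigma_j\Z^n\subset\sigma_{j+1}\Z^n$ nearest to $x$. Concatenating shortest grid paths through $v_j(x),v_{j+1}(x),\dots$ gives $d(x,v_j(x))\le\textrm{const}\cdot\sigma_j^\alpha$. If $\sigma_{j+1}<|x-x'|_\infty\le\sigma_j$, we join $x$ to $x'$ through $v_j(x)$ and $v_j(x')$ and obtain the estimate.
\end{proof}

A \emph{$j$-chain} for $\kk$ is a sequence of parallel lines $(W_l)_{l\ge j}$ such that $\sigma_l^{-1}W_l$ is a rail of $N(k_l)$ and $\textrm{dist}(W_l,W_{l+1})\le\rho_l/8$. Its limit is called a \emph{$j$-line} of $\kk$. The limit, and every line of the chain after $W_l$, lies within $\rho_l/4$ of $W_l$. In particular, a $j$-line is contained in $X_j(\kk)$.

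By Lemma \ref{le4.1}(i), a finite initial part of a chain can be continued for any choice of the later $k_l$. Also, in each coordinate direction there is a $j$-line within $\rho_{j-1}/4$ of any given point. The next lemma lets us change one entry of a code along a short path.

\begin{lemma}\label{le4.3}
Let $j\ge1$, $|k_j-k_j'|_\infty\le1$ and $k_l=k'_l$ for $l>j$. Let $p$ and $p'$ lie on $j$-lines of $\kk$ and $\kk'$, both within $\rho_{j-1}/2$ of a point $o$. Then $p$ and $p'$ are joined in $X_j(\kk)\cup X_j(\kk')$ by a path of length at most $c_1\rho_{j-1}$ that stays within $\rho_{j-1}$ of $o$.
\end{lemma}

\begin{proof}
We first prove the statement with $X_j(\kk)\cup X_j(\kk')$ replaced by $\bigcap_{j\le l<j+i}(T_l(k_l)\cup T_l(k'_l))$. We use induction on $i$, for all $j$ at once. For $i=0$, take the straight segment.

Assume the case $i$. Choose points $q$ and $q'$ on the first lines of the two chains, within $\rho_j/4$ of $p$ and $p'$. By Lemma \ref{le4.1}(ii), a path of at most $c$ axis-parallel segments joins $q$ to $q'$ in $\sigma_j(N(k_j)\cup N(k'_j))$. It stays within $\rho_{j-1}/2+\rho_j/4+\rho_{j-1}/8\le\frac34\rho_{j-1}$ of $o$.

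Translate each segment by at most $\rho_j/4$ onto a $(j+1)$-line of $\kk$. At most $c+1$ gaps remain between $p$, the translated segments and $p'$. The two ends of each gap lie on $(j+1)$-lines of $\kk$, within $\rho_j/4$ of a vertex of the original path. Fill each gap by the induction hypothesis at level $j+1$, with that vertex in the role of $o$.

The new path lies within $\rho_j$ of the original one. Hence it lies in $T_j(k_j)\cup T_j(k'_j)$ and within $\rho_{j-1}$ of $o$. It also lies in $T_l(k_l)$ for $j<l\le j+i$. Its length is at most $2c\rho_{j-1}+(c+1)c_1\rho_j\le c_1\rho_{j-1}$, since $b\ge2(c+1)$. This completes the induction.

Parametrize these paths at constant speed on $[0,1]$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly as $i\to\infty$. The sets $T_l(k)$ are closed and length is lower semicontinuous, so the limit is the required path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4.1}]
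A \emph{state} consists of a vector $z\in Z$, a code $\kk$ of $z$, a $1$-chain $(W_l)$ for $\kk$ parallel to $e_1$, and a point $p$ on its limit line. Thus $H(p)=z$. With $k_0:=0$, the energy of the state is
$$E:=\sum_{l\ge0}\kappa_l\|z-r_lk_l\|^2.$$
Let $U(x):=\inf\{E+C_0\,d(x,p)\}$, where the infimum runs over all states. Let $\iota$ be a linear isometry of $\R^D$ onto $\one^\perp\subset\R^M$, and define
\begin{equation}\label{eq4.3}
f(x):=\iota H(x)+\big(U(x)-\beta\min\{x_1^2,\delta^2\}+R+\epsilon\big)\one.
\end{equation}

The states with $z=0$ and $\kk=0$ have zero energy, and their points come within $\rho_0$ of every point of $\R^n$. Also, $|U(x)-U(x')|\le C_0d(x,x')$. By Lemma \ref{le4.2}, $U$ and $f$ are bounded and $\alpha$-H\"older. Since $f\ge0$, it defines interval-valued objectives $F$.

Let $x_0$ be the point of a state of zero energy, chosen with first coordinate $0$. Then $U(x_0)=0$, so the mean of the components of $f(u)-f(x_0)$ is at least $-\beta\delta^2=-\epsilon/2$ for every $u$. Hence $x_0$ satisfies (\ref{eq2.1}).

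Now fix $x$ with $|x_1|<\delta$ and a tilt with $|L|\le\eta$, and put $g(u):=f(u)+Lu$. We find points $x'$ arbitrarily close to $x$ with $g(x')<g(x)$.

\emph{Case 1: no state has $p=x$ and $E=U(x)$.} Then there is $s_0>0$ such that
$$E+C_0d(x,p)\ge U(x)+s_0\quad\textrm{for every state with }\|p-x\|<s_0.$$
Indeed, otherwise there are states with $p\to x$ and $E\to U(x)$. Along a subsequence, $z$ converges and each $k_l$ and each $W_l$ is eventually constant. The series for $E$ converges uniformly, so the limit is a state with $p=x$ and $E=U(x)$, a contradiction.

For $0<s<s_0$, choose a state and a path $\zeta$ from $x$ to its point $p$ such that
$$E+C_0\big(\textrm{length}(\zeta)+\textrm{length}(H\circ\zeta)\big)<U(x)+s.$$
Then $\|p-x\|\ge s_0$, so $\zeta$ contains a point $x'$ with $\|x'-x\|=s$. Put $s':=\|H(x')-H(x)\|$. The part of $\zeta$ after $x'$ shows that $U(x')<U(x)+s-C_0(s+s')$. Therefore, for every $i$,
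$$g_i(x')-g_i(x)<s'+(\eta+2\beta\delta)s+s-C_0(s+s')\le0.$$

\emph{Case 2: some state $(z,\kk,(W_l),x)$ has $E=U(x)$.} We first show that
\begin{equation}\label{eq4.4}
|z-r_jk_j|_\infty\le r_j,\quad\forall j\ge1.
\end{equation}
If this fails at $j$, changing one coordinate of $k_j$ by one gives a code $\kk'$ of $z$ and lowers the energy by more than $\kappa_jr_j^2$. If $j\ge2$, keep $W_1,\dots,W_{j-1}$, continue the chain for $\kk'$, and take $o\in W_{j-1}$ within $\rho_{j-1}/4$ of $x$. If $j=1$, take $o=x$ and a $1$-line of $\kk'$ parallel to $e_1$ within $\rho_0/4$ of $x$. In both cases we get a new state whose point $p'$ is within $\rho_{j-1}/4$ of $o$.

The closed $\rho_{j-1}$-neighbourhood of $o$ lies in $T_l(k_l)$ for $1\le l<j$. So the path from $x$ to $p'$ given by Lemma \ref{le4.3} lies in $X_1(\kk)\cup X_1(\kk')$, where $H$ is constant. Hence $d(x,p')\le c_1\rho_{j-1}$. By (\ref{eq4.2}), the new state gives $U(x)<E$, a contradiction. This proves (\ref{eq4.4}).

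Next let $j\ge1$, $\|h\|\le r_j$, $z+h\in Z$ and $|x_1+t|<\delta$. Keep $k_l$ and $W_l$ for $l\le j$. For $l>j$, replace $k_l$ by a lattice point nearest to $(z+h)/r_l$, and continue the chain. By (\ref{eq4.4}), the new sequence is a code of $z+h$. Let $x'$ be the point of the new limit line with $x_1'=x_1+t$. Then $H(x')=z+h$ and $|x'-x-te_1|_\infty\le\rho_j/2$. Expanding the energy, we get
$$U(x')\le U(x)+\ip{a_j}{h}+2\kappa\|h\|^2+D\kappa_jr_j^2,\qquad a_j:=2\sum_{l=0}^j\kappa_l(z-r_lk_l).$$
Since $\kappa_j\to0$ and $\rho_j=o(r_j^2)$, (\ref{eq4.3}) yields, as $j\to\infty$ and uniformly in $h$ and $t$,
\begin{equation}\label{eq4.5}
g(x')-g(x)\le\iota h+tLe_1+\big(\ip{a_j}{h}+2\kappa\|h\|^2-2\beta x_1t-\beta t^2+o(r_j^2)\big)\one.
\end{equation}

Suppose that $\|z\|<R$. Write $Le_1=\mu\one-\iota\omega$, so that $\|\omega\|^2\le M\eta^2$. Take $h=t\omega$ and $|t|=r_j/(1+\|\omega\|)$, with the sign of $t$ chosen so that $t(\mu+\ip{a_j}{\omega}-2\beta x_1)\le0$. These choices are admissible for large $j$. Since $2\kappa\|\omega\|^2\le\beta/2$, (\ref{eq4.5}) gives
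$$g(x')-g(x)\le\big(-\tfrac12\beta t^2+o(r_j^2)\big)\one<0\quad\textrm{for large }j.$$

Suppose that $\|z\|=R$. Take $t=0$ and $h=-r_jz/R$. By (\ref{eq4.4}) and $B\ge2\sqrt D$,
$$\ip{a_j}{h}\le-2\kappa Rr_j+2\kappa\sqrt D\,r_1r_j\le-\kappa Rr_j=-2r_j.$$
As $\iota h\le r_j\one$, (\ref{eq4.5}) gives $g(x')-g(x)\le(-r_j+O(r_j^2))\one<0$ for large $j$.

In both situations $x'\to x$ as $j\to\infty$. So no point with $|x_1|<\delta$ is locally weak minimal for the tilted problem, and this includes every $x$ with $\|x-x_0\|<\delta$.
\end{proof}

Since $(n-1)/(2m-1)<1/2$ when $m\ge n$, Theorems \ref{th3.1} and \ref{th4.1} give the following result.

\begin{corollary}
Let $m\ge n\ge3$, $0<\alpha\le1$ and $\epsilon,\delta,\eta>0$ with $\delta\eta>\epsilon/2$. Consider the assertion that, for every $\alpha$-H\"older MIOP on $\R^n$ with $m$ objectives, each weak $\epsilon$-minimal solution is at Euclidean distance less than $\delta$ from a locally weak minimal solution for some tilt of size less than $\eta$. This assertion is true if $\alpha>(n-1)/(2m-1)$ and false if $\alpha<(n-1)/(2m-1)$.
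\end{corollary}

\begin{remark}
(i) The objectives in Theorem \ref{th4.1} satisfy the hypotheses of \cite[Proposition 3.2]{ZLH}. So for $n\ge3$ and any $m$, the perturbation there cannot be made linear, even if one enlarges the constants and asks only for a local solution. (ii) The proofs do not use that $M$ is even. Both theorems hold for $M\ge2$ real-valued objectives, with $M$ in place of $2m$ and (\ref{eq2.1}) as the definition of an approximate solution.
\end{remark}

\section{An application to an interval-valued game}\label{sec5}

As in \cite[Section 5]{ZLH}, let each player $i$ have a closed strategy set $S^i\subset\R^n$ and a loss $F^i$ with $m$ interval-valued components. A profile $\overline u$ is a weak $\epsilon$-Nash equilibrium if each $\overline u_i$ is weak $\epsilon$-minimal for $F^i(\cdot,\overline u_{-i})$ on $S^i$.

\begin{corollary}
Let $\epsilon,\delta,\eta>0$ with $\delta\eta>\epsilon/2$, and let $\overline u$ be a weak $\epsilon$-Nash equilibrium. Suppose that each $F^i(\cdot,\overline u_{-i})$ is locally $\alpha$-H\"older with $(n-1)/(2m-1)<\alpha\le1$. Then each player has a strategy within $\delta$ of $\overline u_i$ that is a strict local minimal reply to $\overline u_{-i}$ after a tilt of size less than $\eta$. This can fail for every player if $n\ge3$ and $0<\alpha<\min\{1/2,(n-1)/(2m-1)\}$.
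\end{corollary}
\begin{proof}
Apply Theorem \ref{th3.1} to each player. For the last statement, take $F^i(u)=F(u_i)$ and $\overline u_i=x_0$ from Theorem \ref{th4.1}.
\end{proof}

\section{Conclusions}\label{sec6}

We proved that the perturbation in the multiobjective interval-valued EVP can be made linear, with local solutions, for all locally Lipschitz objectives exactly when $2m>n$. For $m\ge n\ge3$, the regularity can be lowered to any H\"older exponent above $(n-1)/(2m-1)$ and to none below it.

For $2m>n\ge2$, three cases are not settled here: (i) the endpoint $\alpha=(n-1)/(2m-1)$; (ii) the range $1/2\le\alpha<(n-1)/(2m-1)$, which occurs when $n/2<m<n$; (iii) the plane with $\alpha<1/(2m-1)$, where the construction of Lemma \ref{le4.1} is unavailable.

\end{document}
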